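\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\Lb}{\bar{\mathbf{L}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\LARGE \bf A Short Proof of Matrix-Scaled Consensus\\ over Connected Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the matrix-scaled consensus theorem of Trinh, Vu, Tran and Ahn. The theorem determines the limit of single-integrator agents on a fixed, connected, undirected graph, when each agent has a positive or negative definite scaling matrix that need not be symmetric. The signed error from the claimed limit is measured with the pseudoinverse of the Laplacian. The Laplacian then cancels in the derivative, and one scalar inequality proves the theorem. No spectral analysis of the scaled Laplacian, Jordan form, Barbalat's lemma or invariance principle is used in this proof, and an explicit exponential rate is obtained. The same error variable also handles double-integrator agents, under a necessary and sufficient condition on the damping gain.
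\end{abstract}

\section{Introduction}
Consensus algorithms explain how agents that communicate only with their neighbors can come to a global agreement \cite{Olfati}. In some networks, the agents should agree only after each state has been rescaled. Roy \cite{Roy} studied this problem for scalar gains. The authors of \cite{MSC} replaced the gains by positive or negative definite matrices $\m{S}_i$, which leads to the law
\begin{equation}\label{eq:law}
\dot{\m{x}}_i=\sign(\m{S}_i)\sum_{j\in\mc{N}_i}(\m{S}_j\m{x}_j-\m{S}_i\m{x}_i),\quad i=1,\ldots,n.
\end{equation}
Their main result \cite[Thm.~1]{MSC} states that, on a connected undirected graph, all scaled states $\m{S}_i\m{x}_i$ tend to one explicitly given point. Later work treats weighted edges, nonlinear couplings and linear agents \cite{MSC2}, state constraints \cite{Shang1}, and adversarial agents \cite{Shang2}.

The system \eqref{eq:law} has a whole subspace of equilibria, and its matrix may have nonreal eigenvalues. Two ways of dealing with this are given in \cite{MSC}. The first locates the spectrum through a determinant identity, passes to the Jordan form, and computes the limit from normalized left eigenvectors. The second uses a semidefinite disagreement function, bounds its second derivative, and applies Barbalat's lemma. This shows that the state approaches the consensus subspace, and the limit is then identified from a conservation law. The follow-up \cite{MSC2} refers to \cite{MSC} for the theorem and uses LaSalle's principle for its nonlinear version. Its arXiv version also proposes a shortcut to the spectrum, but the shortcut is not valid in general (see Section~\ref{sec:ex1}).

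This paper proves the theorem by a direct estimate of the distance to the limit, under the same assumptions. First, the error of each agent is multiplied by the sign of its scaling matrix. These signed errors sum to zero, so they lie in the subspace on which the Laplacian is invertible. Second, the inverse of the Laplacian on this subspace is taken as the weight of a quadratic Lyapunov function. The derivative of this function does not contain the graph, and it is negative by the definiteness of the scaling matrices alone. Thus convergence, the value of the limit and an exponential rate come from the same inequality.

The ingredients have earlier sources. The formula for the limit and the conservation law are from \cite{MSC}. The weight is a graph version of the $H^{-1}$ norm, which Brezis \cite{Brezis} used for the nonlinear diffusion equation $u_t=\Delta\varphi(u)$; see also \cite{Littig}. For symmetric scaling matrices, the error equation is a Laplacian-gradient flow of the kind used in resource allocation \cite{Xiao,Survey}. Working on the image of the system matrix is also familiar in consensus theory, see for example \cite{Boudin}. The contribution here is the observation that these ideas reduce \cite[Thm.~1]{MSC} to a few lines, also for nonsymmetric scaling matrices.

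Section~\ref{sec:pre} fixes the setting. The main theorem is proved in Section~\ref{sec:single}, and double integrators are treated in Section~\ref{sec:double}. Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} gives closing remarks.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Vectors and matrices are written in bold. The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\m{1}_n$ is the all-ones vector. Vectors $\m{z}_1,\ldots,\m{z}_n\in\mb{R}^d$ are stacked into $\m{z}\in\mb{R}^{dn}$. A real square matrix $\m{A}$, symmetric or not, is called positive definite if $\m{v}^\top\m{A}\m{v}>0$ for all real $\m{v}\neq\m{0}$. It is negative definite if $-\m{A}$ is positive definite.

\subsection{Algebraic graph theory}
Let $\mc{G}$ be a connected undirected graph on $n\ge2$ vertices, and let $\mc{N}_i$ be the set of neighbors of vertex $i$. The Laplacian $\m{L}$ acts by $(\m{L}\m{v})_i=\sum_{j\in\mc{N}_i}(v_i-v_j)$. It is symmetric, and $\m{v}^\top\m{L}\m{v}$ is the sum of $(v_i-v_j)^2$ over the edges. Hence its kernel is spanned by $\m{1}_n$, and its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

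The image of the symmetric matrix $\Lb=\m{L}\otimes\m{I}_d$ is the orthogonal complement of its kernel, namely
\[
\mc{Z}=\{\m{z}\in\mb{R}^{dn}\mid \m{z}_1+\dots+\m{z}_n=\m{0}\}.
\]
The pseudoinverse $\Lb^\dagger$ is the symmetric matrix obtained from $\Lb$ by inverting the nonzero eigenvalues and keeping the eigenvectors. Therefore, for all $\m{z}\in\mc{Z}$,
\begin{gather}
\m{z}^\top\Lb^\dagger\Lb=\m{z}^\top,\label{eq:cancel}\\
\lambda_2\,\m{z}^\top\Lb^\dagger\m{z}\le\|\m{z}\|^2\le\lambda_n\,\m{z}^\top\Lb^\dagger\m{z}.\label{eq:norms}
\end{gather}

\subsection{Matrix-scaled consensus}
Agent $i$ has a state $\m{x}_i\in\mb{R}^d$ and a scaling matrix $\m{S}_i\in\mb{R}^{d\times d}$. Either $\m{S}_i$ is positive definite and $\sign(\m{S}_i)=1$, or it is negative definite and $\sign(\m{S}_i)=-1$. Put $|\m{S}_i|=\sign(\m{S}_i)\m{S}_i$, and let $\m{S}$ and $|\m{S}|$ be the block diagonal matrices with blocks $\m{S}_i$ and $|\m{S}_i|$. Since $|\m{S}|$ is positive definite,
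\begin{equation}\label{eq:sigma}
\sigma=\min_{\|\m{z}\|=1}\m{z}^\top|\m{S}|\m{z}>0 .
\end{equation}
Each $|\m{S}_i|^{-1}$ is also positive definite, because $\m{v}=|\m{S}_i|\m{w}$ gives $\m{v}^\top|\m{S}_i|^{-1}\m{v}=\m{w}^\top|\m{S}_i|\m{w}$. So the matrix $\m{P}=(\sum_{i=1}^n|\m{S}_i|^{-1})^{-1}$ exists.

\begin{Definition}
Following \cite{MSC}, a state $\m{x}$ is a \emph{matrix-scaled consensus} if $\m{S}_1\m{x}_1=\dots=\m{S}_n\m{x}_n$. The common value is its \emph{virtual consensus point}.
\end{Definition}

\section{Matrix-scaled consensus of single-integrator agents}\label{sec:single}
\subsection{The consensus law}
Let $\m{x}(t)$ be a solution of \eqref{eq:law} with an arbitrary initial state. The virtual consensus point and the limit asserted in \cite{MSC} are
\begin{equation}\label{eq:xa}
\m{x}^a=\m{P}\sum_{i=1}^n\sign(\m{S}_i)\m{x}_i(0),\quad
\m{x}^*=\m{S}^{-1}(\m{1}_n\otimes\m{x}^a).
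\end{equation}

\subsection{Stability analysis}
The following statement is \cite[Thm.~1]{MSC} with a rate added.

\begin{Theorem}\label{thm:main}
Let the graph be connected and undirected, and let each $\m{S}_i$ be positive or negative definite. Then every solution of \eqref{eq:law} converges to the point $\m{x}^*$ in \eqref{eq:xa}, and for all $t\ge0$,
\begin{equation}\label{eq:rate}
\|\m{x}(t)-\m{x}^*\|\le\sqrt{\lambda_n/\lambda_2}\;e^{-\sigma\lambda_2t}\,\|\m{x}(0)-\m{x}^*\|.
\end{equation}
\end{Theorem}

\begin{proof}
Let $\m{z}_i=\sign(\m{S}_i)(\m{x}_i-\m{S}_i^{-1}\m{x}^a)$. Then $|\m{S}_i|\m{z}_i=\m{S}_i\m{x}_i-\m{x}^a$, so \eqref{eq:law} becomes
\begin{equation}\label{eq:error}
\dot{\m{z}}=-\Lb|\m{S}|\m{z}.
\end{equation}
By \eqref{eq:xa}, $\sum_i\m{z}_i(0)=\sum_i\sign(\m{S}_i)\m{x}_i(0)-\m{P}^{-1}\m{x}^a=\m{0}$. Since also $\dot{\m{z}}\in\operatorname{im}\Lb=\mc{Z}$, we have $\m{z}(t)\in\mc{Z}$ for all $t$. By \eqref{eq:cancel}--\eqref{eq:sigma}, the function $V=\m{z}^\top\Lb^\dagger\m{z}$ satisfies
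\begin{align*}
\dot V=-2\m{z}^\top\Lb^\dagger\Lb|\m{S}|\m{z}
&=-2\m{z}^\top|\m{S}|\m{z}\\
&\le-2\sigma\|\m{z}\|^2\le-2\sigma\lambda_2V .
\end{align*}
Thus $V(t)\le e^{-2\sigma\lambda_2t}V(0)$. Together with \eqref{eq:norms} and $\|\m{z}\|=\|\m{x}-\m{x}^*\|$, this gives \eqref{eq:rate}.
\end{proof}

The proof is short because of the order of the factors in \eqref{eq:error}. In \cite{MSC}, the variable is $\m{S}\m{x}$ and the system matrix is $-|\m{S}|\Lb$. The Lyapunov function used there, $(\m{S}\m{x})^\top\Lb\m{S}\m{x}$, vanishes at every equilibrium, so a further step must connect it to the distance from $\m{x}^*$. In \eqref{eq:error}, the Laplacian stands on the left. The error then stays in a subspace that does not depend on the scaling matrices, and $V$ is a squared norm of the error itself. The conservation law of \cite{MSC}, by which $\m{x}_i(0)$ may be replaced with $\m{x}_i(t)$ in \eqref{eq:xa}, is the statement $\m{z}(t)\in\mc{Z}$.

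Of the matrix $\m{L}$, only symmetry, positive semidefiniteness and the kernel were used. The proof therefore applies unchanged to connected undirected graphs with positive edge weights, which is the setting of \cite[Thm.~4.1]{MSC2}.

\section{Matrix-scaled consensus of double-integrator agents}\label{sec:double}
This section is not needed for Theorem~\ref{thm:main}. It shows that the same error variable also yields the second result of \cite{MSC}.

\subsection{The consensus law}
With positions $\m{x}_i$ and a damping gain $\alpha>0$, the second-order law of \cite{MSC} reads
\begin{equation}\label{eq:law2}
\ddot{\m{x}}_i+\alpha\dot{\m{x}}_i=\sign(\m{S}_i)\sum_{j\in\mc{N}_i}(\m{S}_j\m{x}_j-\m{S}_i\m{x}_i).
\end{equation}
Define $\m{c}(t)=\m{P}\sum_i\sign(\m{S}_i)\m{x}_i(t)$. When \eqref{eq:law2} is multiplied by $\sign(\m{S}_i)$ and summed over $i$, the two terms of each edge cancel. Hence $\ddot{\m{c}}+\alpha\dot{\m{c}}=\m{0}$, and
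\begin{equation}\label{eq:c}
\dot{\m{c}}(t)\to\m{0},\qquad \m{c}(t)\to\m{c}^*=\m{c}(0)+\alpha^{-1}\dot{\m{c}}(0).
\end{equation}

\subsection{Stability analysis}
We need a classical root test, which is also used in \cite{MSC}.

\begin{Lemma}\label{lem:roots}
Let $\alpha>0$, and let $\mu\in\mb{C}$ have real part $a$ and imaginary part $b$. Both roots of $s^2+\alpha s+\mu$ have negative real parts if and only if $b^2<\alpha^2a$.
\end{Lemma}
\begin{proof}
The roots are $(-\alpha\pm w)/2$ with $w^2=\alpha^2-4\mu$, so the requirement is $(\operatorname{Re}w)^2<\alpha^2$. As $2(\operatorname{Re}w)^2=|w^2|+\operatorname{Re}(w^2)$, this means $|\alpha^2-4\mu|<\alpha^2+4a$. Squaring gives $b^2<\alpha^2a$. The step is reversible, since the last inequality forces $a>0$.
\end{proof}

\begin{Theorem}\label{thm:double}
Under the assumptions of Theorem~\ref{thm:main}, let $\alpha>0$. All solutions of \eqref{eq:law2} converge to a matrix-scaled consensus with zero velocity if and only if
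\begin{equation}\label{eq:gain}
(\operatorname{Im}\mu)^2<\alpha^2\operatorname{Re}\mu
\end{equation}
for every nonzero eigenvalue $\mu$ of $|\m{S}|\Lb$. In that case, $\m{S}_i\m{x}_i(t)\to\m{c}^*$ for all $i$. The condition holds for all sufficiently large $\alpha$.
\end{Theorem}
\begin{proof}
Let $\m{M}:\mc{Z}\to\mc{Z}$ be the restriction of $\Lb|\m{S}|$. By the estimate for $V$ above, all solutions of $\dot{\m{z}}=-\m{M}\m{z}$ tend to zero, so the eigenvalues of $\m{M}$ have positive real parts. An eigenvector of $\Lb|\m{S}|$ with a nonzero eigenvalue lies in the complexification of $\operatorname{im}\Lb=\mc{Z}$. Hence the eigenvalues of $\m{M}$ are exactly the nonzero eigenvalues of $\Lb|\m{S}|$, or of the similar matrix $|\m{S}|\Lb$. In particular, \eqref{eq:gain} holds for large $\alpha$.

Now put $\m{z}_i=\sign(\m{S}_i)(\m{x}_i-\m{S}_i^{-1}\m{c})$. The definition of $\m{c}$ gives $\m{z}(t)\in\mc{Z}$. From \eqref{eq:law2} and $\ddot{\m{c}}+\alpha\dot{\m{c}}=\m{0}$ we obtain
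\begin{equation}\label{eq:error2}
\ddot{\m{z}}+\alpha\dot{\m{z}}+\m{M}\m{z}=\m{0}.
\end{equation}
Every solution of \eqref{eq:error2} in $\mc{Z}$ arises in this way, by taking $\m{x}_i=\sign(\m{S}_i)\m{z}_i$, for which $\m{c}\equiv\m{0}$.

If $(\m{z},\dot{\m{z}})\to\m{0}$, then \eqref{eq:c} gives $\m{S}_i\m{x}_i\to\m{c}^*$ and $\dot{\m{x}}\to\m{0}$. Conversely, suppose that $\dot{\m{x}}\to\m{0}$ and that all $\m{S}_i\m{x}_i$ have a common limit. Then $\m{c}=\m{P}\sum_i|\m{S}_i|^{-1}\m{S}_i\m{x}_i$ has the same limit, and so $(\m{z},\dot{\m{z}})\to\m{0}$.

The asserted convergence is thus equivalent to asymptotic stability of the linear system \eqref{eq:error2}. Its characteristic roots are the roots of $s^2+\alpha s+\mu$, where $\mu$ runs over the eigenvalues of $\m{M}$. Lemma~\ref{lem:roots} completes the proof.
\end{proof}

The statement of \cite[Thm.~2]{MSC} does not display a gain condition. Its proof derives \eqref{eq:gain} for each eigenvalue and then imposes a bound that implies all these inequalities. Theorem~\ref{thm:double} therefore contains the result proved there.

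\section{Examples}\label{sec:ex}
Both examples concern \eqref{eq:law} with $d=2$ and can be checked by hand. Below, $\m{w}\in\mb{R}^2$ is a unit vector.

\subsection{Example 1: The exponent is attained}\label{sec:ex1}
Take any connected undirected graph. Let $\m{R}(\theta)$ be the planar rotation by an angle $\theta\in(0,\pi/2)$, and let $\m{S}_i=\pm\m{R}(\theta)$ with arbitrary signs. Then $\sigma=\cos\theta$ and $\Lb|\m{S}|=\m{L}\otimes\m{R}(\theta)$. Choose a unit vector $\m{v}$ with $\m{L}\m{v}=\lambda_2\m{v}$, and set $\m{x}_i(0)=\sign(\m{S}_i)v_i\m{w}$. Then $\m{x}^a=\m{0}$ and
\[
\m{z}(t)=e^{-\sigma\lambda_2t}\,\m{v}\otimes\big(\m{R}(-\lambda_2t\sin\theta)\m{w}\big).
\]
So the error decays at exactly the rate in \eqref{eq:rate}.

Write \eqref{eq:law} as $\dot{\m{x}}=-\m{\Omega}\m{x}$. The matrix $\m{\Omega}$ is similar to $\Lb|\m{S}|$, so here it has the nonreal eigenvalues $\lambda_ke^{\pm\mathrm{j}\theta}$, $k\ge2$, where $\mathrm{j}^2=-1$. The proof of Lemma~3.2 in the arXiv version of \cite{MSC2} identifies the eigenvalues of $\m{\Omega}$ with those of the symmetric matrix $\m{S}^\top\Lb\m{S}$. The example shows that this step fails, although the nonzero eigenvalues do have positive real parts, as that lemma states.

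\subsection{Example 2: The Euclidean error can grow}
Take the path with edges $(1,2)$ and $(2,3)$. Let $\m{S}_1=\m{S}_2=\m{I}_2$, $\m{S}_3=28\m{I}_2$ and $\m{x}(0)=[-3,2,1]^\top\otimes\m{w}$. Then $\m{x}^a=\m{0}$ and $\m{z}=\m{x}$. At $t=0$,
\[
\tfrac{d}{dt}\|\m{z}\|^2=-2\,[-5,6,-1]\,[-3,2,28]^\top=2>0,
\]
whereas $\dot V=-2(9+4+28)<0$. Hence the weight $\Lb^\dagger$ cannot be dropped from $V$, and the prefactor in \eqref{eq:rate} cannot in general be replaced by $1$.

\section{Conclusions}\label{sec:con}
On a connected undirected graph with definite scaling matrices, the matrix-scaled consensus theorem follows from the identity $\frac{d}{dt}(\m{z}^\top\Lb^\dagger\m{z})=-2\m{z}^\top|\m{S}|\m{z}$ for the signed error $\m{z}$. The identity also gives the rate $\sigma\lambda_2$, with a prefactor that depends only on the graph. The weight is built from one fixed symmetric Laplacian, so directed and switching graphs are not covered by this argument.

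\end{document}
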